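\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathfrak{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HU}{H_0^{U[0,1]}}
\newcommand{\HB}{H_0^{Bern(\frac12)}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limit joint distributions of short-block statistics:\\ continuous versus discrete samples, and undecidability}
\author{Claude}
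\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short-block statistics are Pearson statistics computed over non-overlapping blocks of a sample. Savelov extended the limit theorem for their joint distribution from finite alphabets to arbitrary ones. We show, for i.i.d.\ samples, that this extension produces new limit laws and that the limit laws have no effective description. There is a battery of short-block statistics of a uniform sample on $[0,1]$, with block lengths $1,2,3,6$, whose limit law is not exactly that of any short-block battery of a discrete sample, whatever its block lengths. It is undecidable whether a given distribution is the limit law of a short-block battery, both for uniform samples and for fair bits. For laws that do arise from fair bits, no computable function bounds both the alphabet size and the block lengths needed. If the block lengths are linearly ordered by divisibility, a finite alphabet of explicit size always suffices.
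\end{abstract}
\textbf{Keywords:} joint distribution of statistics, short-block statistics, chi-square tests, NIST STS, TestU01, two-block factors, Wang tiles, undecidability

\section{Introduction}

Many tests of random number generators cut the tested sequence $\eps_1,\ldots,\eps_n$ into blocks of a fixed length, sort the blocks into finitely many cells and compute Pearson's statistic. The poker, permutation and matrix rank tests \cite{Knuth,Nist,TestU01} are of this kind. Such statistics are called short-block statistics. Usually several of them are applied to one sequence, in order to test either the hypothesis $\HB$ that the $\eps_i$ are independent fair bits or the hypothesis $\HU$ that they are independent and uniform on $[0,1]$.

For samples from a finite alphabet, the limit joint distribution of short-block and related statistics was studied in \cite{Sav24,Sav25}. In \cite{Sav} these results were carried over to arbitrary sample spaces. By \cite[Corollary 2]{Sav}, the limit under the null hypothesis is a vector of quadratic forms in a Gaussian vector, whose covariance matrix is given by integrals over the cells.

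Two improvements of this result suggest themselves. The first is a reduction to the finite case. The limit law depends on finitely many probabilities, so one may expect a Carath\'eodory-type argument to reproduce it on a finite alphabet. This does happen for finite networks of independent sources in which each source has its own law and each observation its own response function \cite{RGW}. The second is a description of the limit laws that can occur. Such a description would tell the designer of a battery which patterns of dependence between its tests are available.

We show that both improvements are impossible for batteries of short-block statistics. To every finite set of Wang tiles we assign a distribution. It is the limit law of such a battery under $\HU$ if and only if the tiles tile the plane. It is the limit law of such a battery for a discrete sample if and only if they tile the plane periodically (Theorem \ref{thMain}). Under $\HU$ the block lengths divide $6$. No smaller number can replace $6$ here (Theorem \ref{thChain}).

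We know of no earlier work on the range of this limit theorem. The closest results come from other subjects. Finitely many subgraph densities can force a graph limit that is not a step function \cite{LS}, and linear inequalities between such densities are undecidable \cite{HN}. Those problems allow arbitrary subgraphs, while blocks of a sequence give access only to path-like patterns. For two-block factors with values $0$ and $1$, the extremal two-dimensional marginals were found in \cite{deValk}; our Lemma \ref{lemTiles} shows that with more values the feasibility of linear conditions on these marginals is undecidable. Tilings were used for the marginal problem of translation-invariant fields on $\mathbb Z^2$ in \cite{WN} and for conditional independence in \cite{Li}. Corollaries \ref{corNew} and \ref{corUndec} parallel theorems on quantum correlations \cite{Slofstra,FMS}.

The proof borrows three ideas. Orders are recognized by counting cyclic triples, as in \cite{KBS}. Rows of tiles are represented by real numbers, as is done in a different way in \cite{Kari}. Unknown quantities are hidden from small marginals by secret sharing, as in \cite{ISW,BG}.

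\section{Basic definitions}

Let $\eps_1,\eps_2,\ldots$ be independent random variables with a distribution $\PP_0$ on a measurable space $\X$, called the alphabet. We call $\PP_0$ discrete if it is concentrated on a finite or countable set. All functions are measurable, and null sets are ignored.

\begin{definition}
Let $f:\X^L\to A$, where $|A|=K+1\ge2$ and $p(a)=\PP(f(\eps_1,\ldots,\eps_L)=a)>0$ for all $a\in A$. Let $w(a)$ be the number of $i\le[n/L]$ with $f(\eps_{L(i-1)+1},\ldots,\eps_{Li})=a$. Then
$$T=\sum_{a\in A}\frac{(w(a)-[n/L]p(a))^2}{[n/L]p(a)}$$
is the \textbf{short-block} statistic with block length $L$ and cells $a\in A$. A \textbf{battery} is a finite list of short-block statistics of one sample, with parameters not depending on $n$.
\end{definition}

Consider a battery $T_1,\ldots,T_Q$ given by functions $f_q:\X^{L_q}\to A_q$, and let $h$ be a common multiple of the $L_q$. Write $f_{q,i}$ for the value of $f_q$ on its $i$-th block. For $\varphi:A_q\to\mathbb R$ put
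\begin{equation}\label{defJ}
J_q\varphi=\sqrt{L_q/h}\,\sum_{i=1}^{h/L_q}\big(\varphi(f_{q,i})-\E\varphi(f_{q,i})\big)\in L^2 .
\end{equation}
The inner products $\langle J_q\varphi,J_r\psi\rangle$ do not depend on $h$, and $\|J_q\varphi\|^2$ is the variance of $\varphi(f_{q,1})$. So the range $V_q$ of $J_q$ has dimension $K_q=|A_q|-1$. Let $\Pi_q$ be the orthogonal projection onto $V_q$, and let $Z$ be a standard Gaussian vector in $V_1+\ldots+V_Q$. The central limit theorem, applied to the independent blocks of length $h$, gives
\begin{equation}\label{limit}
(T_1,\ldots,T_Q)\xrightarrow{d}\big(\|\Pi_1Z\|^2,\ldots,\|\Pi_QZ\|^2\big),\quad n\to\infty .
\end{equation}
This is the short-block case of \cite[Corollary 2]{Sav}. We say that the battery \textbf{attains} the law on the right. The covariance matrix of this law has entries $2\tr(\Pi_q\Pi_r)$.

\begin{definition}
A \textbf{rational law} is the distribution of the right-hand side of \eqref{limit} for subspaces $V_1,\ldots,V_Q$ of a Euclidean space, given by finite spanning lists whose joint Gram matrix is rational. As the input of an algorithm, the law is represented by this matrix and its division into lists.
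\end{definition}

A \textbf{tile set} $\W$ is a finite nonempty set of unit squares $\tau$ with colours $\mathsf n(\tau),\mathsf s(\tau),\mathsf e(\tau),\mathsf w(\tau)$ on the north, south, east and west sides. A tiling places translates of the tiles on the square grid so that adjacent sides have equal colours. We call $\W$ \textbf{periodic} if it tiles a rectangle so that opposite sides carry equal colour words. The least height of such a rectangle is denoted by $\per(\W)$. We use the following published facts.

\medskip\noindent
(F1) It is undecidable whether a tile set tiles the plane, and there are tile sets that tile the plane but are not periodic \cite{Berger}.\\
(F2) It is undecidable whether a tile set is periodic \cite{GK}.

\section{Examples}

\begin{example}
Under $\HB$ let $f_1(x)=x$ and $f_2(x_1,x_2)=x_1+x_2$. Then $V_1\subset V_2$, and the limit is $(Z_1^2,Z_1^2+Z_2^2)$ with independent standard normal $Z_1,Z_2$. The same law arises from any statistic with three cells and the statistic obtained by merging two of them. Thus a limit law need not determine the cell probabilities or the ratio of the block lengths.
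\end{example}

\begin{example}
The permutation test with blocks of length $2$ uses $g(x,y)=\sgn(x-y)$. If $\PP_0$ has atoms of masses $p_i$, then $\E\,g(\eps_1,\eps_2)g(\eps_2,\eps_3)=-(1-\sum_ip_i^3)/3$. So overlapping pairs distinguish continuous samples from discrete ones. Blocks of length $2$ do not overlap, but we shall reach overlapping pairs by combining them with blocks of length $3$.
\end{example}

\section{Main results}

\subsection{Limit laws and tilings}

\begin{theorem}\label{thMain}
There is an algorithm that assigns to every tile set $\W$ a rational law $\Lambda(\W)$ with the following properties.

a) If $\W$ tiles the plane, then $\Lambda(\W)$ is attained under $\HU$ by a battery with block lengths $1,2,3,6$.

b) If $\W$ is periodic, then $\Lambda(\W)$ is attained under $\HB$ by a battery with block lengths $d,2d,3d,6d$ for some $d$.

c) Suppose that a battery, with arbitrary $\X$, $\PP_0$ and block lengths, attains a law with the same covariance matrix as $\Lambda(\W)$. Then $\W$ tiles the plane. If $\PP_0$ is discrete, then $\W$ is periodic. If $|\X|=R$ and all block lengths are at most $L$, then
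$$R^L\ge\per(\W).$$
\end{theorem}

\begin{corollary}\label{corNew}
Some battery with block lengths $1,2,3,6$ attains under $\HU$ a law that is attained by no battery with discrete $\PP_0$. This law is a weak limit of laws attained under $\HB$.
\end{corollary}

\begin{corollary}\label{corUndec}
Each of the following questions about a given rational law is undecidable:

a) whether some battery attains it under $\HU$;

b) whether some battery with block lengths in $\{1,2,3,6\}$ attains it under $\HU$;

c) whether some battery attains it under $\HB$;

d) whether some battery with discrete $\PP_0$ attains it.
\end{corollary}

\begin{corollary}\label{corSize}
For every computable function $F$ from rational laws to natural numbers there is a rational law $\Lambda$ that is attained under $\HB$, but is not attained by any battery whose alphabet size and block lengths are all at most $F(\Lambda)$.
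\end{corollary}

\begin{remark}
It matters that batteries consist of short-block statistics. Under $\HB$ the sums $n^{-1/2}\sum_i(-1)^{\eps_i+\eps_{i+k}}$, $k\ge1$, are asymptotically independent and standard normal. Hence the quadratic statistics of \cite{Sav} give every law of the form \eqref{limit}.
\end{remark}

\subsection{Nested block lengths}

\begin{theorem}\label{thChain}
Let the block lengths $L_1,\ldots,L_Q$ be linearly ordered by divisibility. Put $L=\max_qL_q$ and $\varkappa=\prod_q(K_q+1)$. Every law attained by a battery with parameters $L_q,K_q$ is attained, with the same parameters, for some distribution on an alphabet of at most $\varkappa^{2L}$ letters. Given such parameters and a rational law, it is decidable whether a battery with these parameters attains the law for some $\PP_0$.
\end{theorem}

\begin{remark}
Theorem \ref{thChain} applies whenever the common multiple $h$ is a prime power, and so it covers all $h\le5$. Theorem \ref{thMain} shows that both of its conclusions fail when the block lengths may be arbitrary divisors of a multiple of $6$. We do not settle the remaining values, such as $h=10$.
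\end{remark}

\section{Proofs}

We first express the existence of a tiling by linear conditions on two overlapping pairs of letters. We then construct $\Lambda(\W)$ so that it enforces these conditions but can be computed without knowing a tiling. Finally we show that the covariance matrix of $\Lambda(\W)$ determines enough of the battery to recover the conditions.

\subsection{Tilings and functions of two letters}

\begin{lemma}\label{lemOrder}
A function $g:\X^2\to\{-1,0,1\}$ satisfies
\begin{equation}\label{order}
\PP\big(g(\eps_1,\eps_2)=g(\eps_2,\eps_3)=0\big)-3\,\E\,g(\eps_1,\eps_2)g(\eps_2,\eps_3)=1
\end{equation}
if and only if $g(x,y)=\sgn(t(x)-t(y))$ a.e.\ for some $t:\X\to\mathbb R$.
\end{lemma}

\begin{proof}
Call a triple of numbers from $\{-1,0,1\}$ balanced if it is $(0,0,0)$ or contains both $1$ and $-1$. The sum of $I_{u=v=0}-3uv$ over the three pairs $u,v$ of a triple equals $3$ if the triple is balanced. It equals $1$, $-3$ or $-9$ otherwise. Hence \eqref{order} holds if and only if $(g(x,y),g(y,z),g(z,x))$ is balanced for almost all $(x,y,z)$. This is true for $g=\sgn(t(x)-t(y))$.

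Conversely, suppose that almost all these triples are balanced. Put
$$t(x)=-\int g(z,x)\,\PP_0(dz),\qquad \tilde t(y)=\int g(y,z)\,\PP_0(dz).$$
For almost every $(x,y)$, the function $z\mapsto g(y,z)+g(z,x)$ is nonpositive if $g(x,y)=1$, nonnegative if $g(x,y)=-1$, and zero if $g(x,y)=0$. Its integral is $\tilde t(y)-t(x)$. So $g(x,y)=\sgn(t(x)-\tilde t(y))$ when $t(x)\ne\tilde t(y)$, and the function vanishes when $t(x)=\tilde t(y)$.

If a set $\{t>r>\tilde t\}$ or $\{t<r<\tilde t\}$ had positive measure, its points would form triples with three equal nonzero signs. Thus $t=\tilde t$ a.e. For $x,y,z$ in a level set of $t$ of positive measure, the three pairwise sums of $g(x,y),g(y,z),g(z,x)$ vanish, so $g=0$ there. The other pairs with $t(x)=t(y)$ form a null set.
\end{proof}

For a finite set $C$ of \emph{labels} and functions $\psi_1,\ldots,\psi_k:C^2\to\mathbb Z$, consider the conditions
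\begin{equation}\label{lin}
\E\,\psi_\nu(e_1,e_2)=0,\quad 1\le\nu\le k,
\end{equation}
on a random pair of labels. A function $c:\X^2\to C$ is a \emph{solution} if \eqref{lin} holds for $e_1=c(\eps_1,\eps_2)$, $e_2=c(\eps_2,\eps_3)$.

\begin{lemma}\label{lemTiles}
From $\W$ one can compute $C$ and $\psi_1,\ldots,\psi_k$ such that:

a) if $\W$ tiles the plane, there is a solution for the uniform distribution on $[0,1]$;

b) if $\W$ is periodic, there is a solution for the uniform distribution on a set whose size is a power of $2$;

c) if there is a solution, then $\W$ tiles the plane; if moreover $\PP_0$ is discrete, then $\W$ is periodic and $\per(\W)\le|\X|$;

d) for every $\W$ one can compute a distribution on $C^2$ with rational probabilities that satisfies \eqref{lin}.
\end{lemma}

The distribution in d) need not come from a solution.

\begin{proof}
Choose an integer $\beta\ge|\W|+2$ so large that the colours can be taken from $\{0,\ldots,\beta-2\}$. Expansions in base $\beta$ with digits from this set are unique. Let $\mathcal I$ consist of two indices $\tau,\tau'$ for each tile $\tau$ and two more indices $\uparrow,\downarrow$.

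A \emph{type} consists of a class ($\cD$, $\cR$ or $\cO$), a mark ($0$ or $1$) and a tile. A label is $e=(\lambda^-,\lambda^+,(g_i)_{i\in\mathcal I})$, where $\lambda^\pm$ are types and $g_i\in\{-1,0,1\}$. Put $\bar e=(\lambda^+,\lambda^-,(-g_i))$. We impose the following conditions, each of the form \eqref{lin}.

(A) $\PP(\lambda^+(e_1)\ne\lambda^-(e_2))=0$.

(B) The type $\lambda^+(e_1)$ has mark $1$ and class $\cD$ with probability $1/4$. The same holds with $\cR$ in place of $\cD$.

(C) $\PP(g_i(e_1)=g_i(e_2)=0)-3\,\E\,g_i(e_1)g_i(e_2)=1$ for all $i\in\mathcal I$.

Suppose that $c$ satisfies (A)--(C). Given $\eps_2$, the labels $e_1,e_2$ are independent, so by (A) their common type is a function $\lambda(\eps_2)$. By Lemma \ref{lemOrder},
\begin{equation}\label{formC}
c(x,y)=\big(\lambda(x),\lambda(y),(\sgn(t_i(x)-t_i(y)))_{i\in\mathcal I}\big)
\end{equation}
for some functions $t_i$. Conversely, every function \eqref{formC} satisfies (A) and (C). Since $c(y,x)=\overline{c(x,y)}$, for any $\gamma:C\to\mathbb Z$ we have
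\begin{equation}\label{square}
\E\,\gamma(\bar e_1)\gamma(e_2)=\int\Big(\int\gamma(c(x,y))\,\PP_0(dy)\Big)^2\PP_0(dx).
\end{equation}

Regard $\cD$ and $\cR$ as sets of letters. By (B) they have positive measure. Let $\tau(x)$ be the tile in $\lambda(x)$. For $x\in\cD$ and $y\in\cR$ put
$$X_i(x)=\PP\big(t_i(\eps_1)<t_i(x)\mid\eps_1\in\cR\big),\qquad Y_i(y)=\PP\big(t_i(\eps_1)>t_i(y)\mid\eps_1\in\cD\big).$$
We want the following identities to hold a.e.\ on $\cD$:
\begin{gather}
\beta X_\tau=I_{\tau(x)=\tau}+X_{\tau'}\quad(\tau\in\W),\label{t1}\\
(\beta-1)\sum_\tau X_\tau=1,\qquad \sum_\tau\mathsf e(\tau)X_\tau=\sum_\tau\mathsf w(\tau)X_{\tau'},\label{t2}\\
X_\uparrow=\sum_\tau\mathsf n(\tau)X_\tau,\qquad X_\downarrow=\sum_\tau\mathsf s(\tau)X_\tau,\label{t3}
\end{gather}
and a.e.\ on $\cR$:
\begin{equation}\label{t4}
Y_\tau=Y_{\tau'}\quad(\tau\in\W),\qquad Y_\uparrow=Y_\downarrow .
\end{equation}
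After multiplication by $\PP_0(\cR)$ or $\PP_0(\cD)$, each identity says that the inner integral in \eqref{square} vanishes for an explicit integer-valued $\gamma$. This $\gamma$ is zero unless the two classes in the label are $\cD$ and $\cR$. For \eqref{t1}, for instance,
$$\gamma(c(x,y))=I_{x\in\cD,\,y\in\cR}\big(\beta I_{g_\tau=1}-I_{\tau(x)=\tau}-I_{g_{\tau'}=1}\big).$$
Our last conditions are the following.

(D) $\E\,\gamma(\bar e_1)\gamma(e_2)=0$ for all these $\gamma$.

Thus the solutions are exactly the functions \eqref{formC} that satisfy (B) and \eqref{t1}--\eqref{t4}.

a) The tilings $x:\mathbb Z^2\to\W$ form a nonempty compact set. Averaging over large squares gives a translation-invariant probability measure on it. Let $\cD$ be this probability space and let $\cR$ be $[0,1]$, each with weight $1/2$. Attach to each letter a fair bit as its mark. On $\cD$ put $\tau(x)=x(1,0)$ and
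$$X_\tau(x)=\sum_{l\ge1}I_{x(l,0)=\tau}\,\beta^{-l},\qquad X_{\tau'}(x)=\sum_{l\ge1}I_{x(l+1,0)=\tau}\,\beta^{-l},$$
and define $X_\uparrow,X_\downarrow$ by \eqref{t3}. Let $t_i=X_i$ on $\cD$ and $t_i(y)=y$ on $\cR$. This agrees with the earlier definition of $X_i$, and \eqref{t1}--\eqref{t3} hold. Horizontal and vertical invariance give \eqref{t4}. The alphabet is a standard Borel probability space, hence an image of $[0,1]$ with Lebesgue measure, and the solution can be pulled back to $[0,1]$.

b) There is a tiling with one period $p$ in both directions. Repeat the construction with $\cD$ made of its $p^2$ translates. The $X_i$ are now multiples of $1/(\beta^p-1)$, so $\cR$ can be made of the points $(l-\frac12)/(\beta^p-1)$, $1\le l\le\beta^p-1$. Take $d$ large. In each of the two classes, repeat all elements equally often so that the class has between $2^{d-2}$ and $2^{d-1}$ letters, and give mark $1$ to exactly $2^{d-2}$ of them. Complete the alphabet to $2^d$ letters by letters of class $\cO$.

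c) Let $y_1,\ldots,y_l$ be independent letters conditioned to lie in $\cR$. Then
$$\E\big(X_i(\eps_1)^l\mid\eps_1\in\cD\big)=\PP\big(t_i(\eps_1)>\max_jt_i(y_j)\mid\eps_1\in\cD\big)=\E\min_jY_i(y_j).$$
By \eqref{t4}, the bounded variables $X_\tau$ and $X_{\tau'}$ have the same moments on $\cD$, and so the same law. This also holds for $X_\uparrow$ and $X_\downarrow$.

Put $G_0=[0,1]$ and $G_{l+1}=(\{0,1\}+G_l)/\beta$. If $X_{\tau'}\in G_l$ a.s., then $X_\tau\in G_{l+1}$ a.s.\ by \eqref{t1}, and so $X_{\tau'}\in G_{l+1}$ a.s. Hence
$$X_\tau=\sum_{l\ge1}z_{\tau,l}\,\beta^{-l},\qquad X_{\tau'}=\sum_{l\ge1}z_{\tau,l+1}\,\beta^{-l},\qquad z_{\tau,l}\in\{0,1\}.$$
By \eqref{t2}, for each $l$ exactly one tile $\tau_l$ has $z_{\tau_l,l}=1$, and $\mathsf e(\tau_l)=\mathsf w(\tau_{l+1})$. So a random letter of $\cD$ defines a correctly tiled half-infinite row. Call its law $\mu$. By \eqref{t3}, the north and south colour words of the row have the same law.

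Start from a row with law $\mu$. Choose each next row from $\mu$ conditioned on its south word being the north word of the previous row. This stationary Markov chain tiles a quadrant, so by compactness $\W$ tiles the plane.

If $\PP_0$ is discrete, so is $\mu$, and by the Poincar\'e recurrence theorem some row repeats. If $\X$ is finite, a repetition occurs within $|\X|$ steps. We obtain a tiled half-infinite strip with equal north and south words. Two of its vertical grid lines carry the same colour word, and they bound the required rectangle.

d) Let all $g_i$ be zero in both labels, and let $\lambda^-(e_1)$ and $\lambda^+(e_2)$ be a fixed type of class $\cO$. Let $\lambda^+(e_1)=\lambda^-(e_2)$ have a fixed tile, with class and mark uniform on $\{\cD,\cR\}\times\{0,1\}$. Then (A)--(D) hold.
\end{proof}

\subsection{Construction of the law $\Lambda(\W)$}\label{secLaw}

Encode the labels by binary words of one length. Choose powers of two $N$ and $M$ with $N\ge\max|\psi_\nu|$, $M\ge16$ and $M>2r$, where $r=2Nk$.

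Call random labels $e_1,\ldots,e_5$ a \emph{source} if both $(e_1,e_2)$ and $(e_4,e_5)$ satisfy \eqref{lin}. Think of six positions, with $e_i$ on the edge between positions $i$ and $i+1$. Positions $1,2,3$ and $4,5,6$ are the two \emph{halves}. We extend a source in four steps, using fresh independent randomness for every choice.

\emph{Tags.} The positions receive independent uniform tags $\chi_1,\ldots,\chi_6\in\mathbb Z_M$.

\emph{Records.} For each $\nu\le k$, form a cyclic string of $2N$ bits with $N+\psi_\nu(e_1,e_2)$ consecutive ones, starting at a uniform place, and zeros elsewhere. Number all these bits $\delta_1,\ldots,\delta_r$. By \eqref{lin}, each of them is fair. The record of the first half is $\xi=(e_1,e_2,\delta_1,\ldots,\delta_r)\in\mathbb F_2^m$. The record of the second half is formed in the same way from $e_4,e_5$. Call a word of $\mathbb F_2^m$ \emph{valid} if it begins with two labels $e,e'\in C$ and its $\nu$-th string has $N+\psi_\nu(e,e')$ ones for all $\nu$.

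\emph{Shares.} Each bit of the two records and of $e_3$ is written as a sum over $\mathbb F_2$ of $2m+1$ shares, of which the first $2m$ are independent fair bits. The $j$-th shares form words $\xi^j$ and $e_i^j$. Any $2m$ shares of a bit are independent, fair and independent of that bit.

\emph{Check bits.} Let $\Theta:\mathbb F_2^m\to\mathbb F_2$ vanish exactly on the valid words. It is a polynomial of degree at most $m$. Expanding it and grouping the monomials, fix an identity
\begin{equation}\label{poly}
\Theta(\xi^1+\ldots+\xi^{2m+1})=\sum_S\theta_S\big((\xi^j)_{j\in S}\big),
\end{equation}
where $S$ runs over the $m$-element subsets of $\{1,\ldots,2m+1\}$. For each half, choose bits $z_{SS'}=z_{S'S}$, $S\ne S'$, uniformly among the solutions of
\begin{equation}\label{flow}
\sum_{S'\ne S}z_{SS'}=\theta_S\big((\xi^j)_{j\in S}\big)\quad\text{for all }S.
\end{equation}
On a connected graph, edge bits with prescribed sums at the vertices exist if and only if these sums add up to zero. Since the record is valid, \eqref{flow} is solvable.

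We now list the \emph{basic functions}, which are evaluated on the non-overlapping blocks of the six positions. Each of them reports the ordered tags of its block, together with the following data.

\begin{center}
\begin{tabular}{ccl}
function & length & further data\\ \hline
$f^{1}$ & 1 & none\\
$f^{2}_j$ & 2 & the $j$-th share of the label inside the block\\
$f^{3}_S$ & 3 & the shares $\xi^j$, $j\in S$, and the check bits $z_{SS'}$, $S'\ne S$\\
$f^{6}_j$ & 6 & the $j$-th shares of both records and of $e_3$\\
$f^{6}_*$ & 6 & all shares of the selected bit, if there is one
\end{tabular}
\end{center}

Here, for $1\le l\le r$, the bit $\delta_l$ of the first half is \emph{selected} if $\chi_4-\chi_1=l$, and the bit $\delta_l$ of the second half is selected if $\chi_1-\chi_4=l$. At most one bit is selected, because $M>2r$.

\begin{lemma}\label{lemHide}
The joint law of any two values of basic functions, each taken on any of its blocks, does not depend on the source. The values of one basic function on two different blocks are independent and identically distributed.
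\end{lemma}

\begin{proof}
Condition on the tags, which are independent of everything else. The two values contain at most $2m$ shares of each bit, except possibly the selected bit, which is fair. So the share bits that they contain are independent and fair.

In each half the two values contain the check bits of at most two sets $S$. Every solution of the equations \eqref{flow} for these sets extends to a solution of the whole system. Indeed, the other sets form a nonempty complete graph, and their residual right-hand sides add up to zero. Therefore, given all shares, the reported check bits are uniform on the solutions of their own equations, independently in the two halves. These equations involve only reported shares. This describes the joint law without reference to the source, and both claims follow.
\end{proof}

Define the \emph{reference model} by taking $(e_1,e_2)=(e_4,e_5)$ from Lemma \ref{lemTiles}d) and $e_3=e_1$. It is a finite probability space with rational probabilities. Index the basic functions by $q$, with $q=0$ for $f^1$. Let $L_q$ be the length of the $q$-th function, $p_q$ its law and $A_q$ the support of $p_q$. Note that $|A_q|\ge M\ge16$. Define $J_q$ in the reference model by \eqref{defJ} with $h=6$. By Lemma \ref{lemHide}, $\|J_q\varphi\|^2$ is the variance of $\varphi$ under $p_q$.

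For each partition $\pi$ of $A_q$ into at least two classes, let $V_{q,\pi}$ be the image under $J_q$ of the functions that are constant on the classes of $\pi$. We define $\Lambda(\W)$ as the law on the right of \eqref{limit} for the list of all the spaces $V_{q,\pi}$. They are spanned by vectors $\sqrt{6/L_q}\,J_qI_B$, $B\subset A_q$, whose Gram matrix is rational and computable from $\W$.

\subsection{Recovering the cells from the covariance matrix}

\begin{lemma}\label{lemIncl}
Suppose that $V_1\subset V_2$ for two statistics of a battery. Then $\rho=L_2/L_1$ is an integer, and $J_1\varphi=J_2\psi$ holds if and only if
\begin{equation}\label{blocksum}
\psi(f_{2,1})-\E\psi(f_{2,1})=\rho^{-1/2}\sum_{i=1}^{\rho}\big(\varphi(f_{1,i})-\E\varphi(f_{1,i})\big)\quad\text{a.s.}
\end{equation}
If moreover $K_1\ge2$ and $K_2=K_1+1$, then $\rho=1$ and $f_1$ is a function of $f_2$.
\end{lemma}

\begin{proof}
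Take $h\ge2L_1$ and put $d=\gcd(L_1,L_2)$. Let $\varphi$ be the indicator of a cell. The function $U=J_1\varphi$ on $\X^h$ lies in $V_1\cap V_2$. So it is invariant under cyclic shifts of its arguments by $L_1$ and by $L_2$, and hence by $d$.

Treat the blocks of length $d$ as single variables and consider the Hoeffding decomposition of $U$. Each nonzero component involves variables from only one block of length $L_1$. A component with two or more variables could be shifted so as to meet two such blocks. Hence $U$ is a sum of independent, identically distributed, nonconstant functions of the blocks of length $d$. Up to an affine map, $\varphi(f_{1,1})$ is then a sum of $L_1/d$ of them, and its support has at least $L_1/d+1$ points. Since $\varphi$ is an indicator, $L_1=d$.

For arbitrary $\varphi$ and $\psi$, the difference $J_2\psi-J_1\varphi$ is proportional to a sum of independent copies of the difference of the two sides of \eqref{blocksum}. This proves the equivalence. Applying it to all indicators $\varphi$, we see that $f_{2,1}$ determines the multiset $\{f_{1,1},\ldots,f_{1,\rho}\}$. Thus $K_2+1\ge\binom{K_1+\rho}{\rho}$. For $K_1\ge2$ and $\rho\ge2$ the right-hand side exceeds $K_1+2$, which proves the last claim.
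\end{proof}

\begin{lemma}\label{lemRigid}
Let a battery with functions $f'_{q,\pi}$ attain a law with the same covariance matrix as $\Lambda(\W)$. Let $f'_q$, $L'_q$ and $J'_q$ correspond to the partition of $A_q$ into points. Then $L'_q=L'_0L_q$. Moreover, the cells of each $f'_q$ can be identified with $A_q$ so that $f'_q$ has law $p_q$ and
\begin{equation}\label{gram}
\langle J'_q\varphi,J'_s\psi\rangle=\langle J_q\varphi,J_s\psi\rangle\quad\text{for all }q,s,\varphi,\psi .
\end{equation}
\end{lemma}

\begin{proof}
The numbers $\tr(\Pi_1\Pi_2)$ determine the dimensions of the spaces and the squared cosine between any two lines among them. They also determine inclusions, since $V_1\subset V_2$ exactly when $\tr(\Pi_1\Pi_2)=\dim V_1$. So these data are the same for the spaces $V_{q,\pi}$ and for the spaces $V'_{q,\pi}$ of the battery.

\emph{Cells.} Fix $q$. A partition $\pi$ with at least three classes can be refined to the partition into points by adding one class at a time. By Lemma \ref{lemIncl}, $f'_{q,\pi}$ has length $L'_q$ and is given by a partition $\pi'$ of the cells of $f'_q$. The map $\pi\mapsto\pi'$ preserves the number of classes, and preserves refinement in both directions. So it is a bijection between the partitions with at least three classes.

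Partitions that merge just two points are the edges of the complete graph on $A_q$. Two edges meet if and only if some partition with $|A_q|-2$ classes merges both pairs and a third pair. So the bijection preserves adjacency of edges. The families of $|A_q|-1$ pairwise adjacent edges are exactly the stars. Hence the map on edges is induced by a bijection of points, which we use to identify the cells of $f'_q$ with $A_q$. A partition is determined by the pairs that it merges, so now $\pi'=\pi$.

If $\pi=\{B,A_q\setminus B\}$, take two different refinements of $\pi$ with three classes. Their planes are distinct, and both contain $V'_{q,\pi}$ and $J'_qI_B$. So $V'_{q,\pi}$ is spanned by $J'_qI_B$.

\emph{Probabilities.} The squared cosine between $J_qI_{\{a\}}$ and $J_qI_{\{b\}}$, $a\ne b$, is $o_ao_b$, where $o_a=p_q(a)/(1-p_q(a))$. The same formula holds for $f'_q$. These products determine the numbers $o_a$, so $f'_q$ has law $p_q$. Consequently the two sides of \eqref{gram} have equal absolute values whenever $\varphi$ and $\psi$ are indicators.

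\emph{Signs.} Suppose that two additive vector-valued functions of a subset of a finite set are such that on every subset one of them vanishes. Then one of them is identically zero. Otherwise each is nonzero at a point where the other vanishes, and both are nonzero on the set of these two points. Apply this to the sum and the difference of the two sides of \eqref{gram}, first in $\varphi$ and then in $\psi$. We find that \eqref{gram} holds up to a sign depending only on $q$ and $s$.

Let $\varphi$ be the indicator of the tag $0$, and let $\varphi_q$ be $L_q^{-1/2}$ times the number of zero tags in a value from $A_q$. In the reference model $J_q\varphi_q=J_0\varphi$. By the equality case of the Cauchy--Schwarz inequality, $J'_q\varphi_q=\pm J'_0\varphi$. Every basic function reports its tags, so the range of $J_0$ lies in the range of $J_q$. The same inclusion holds in the battery, and Lemma \ref{lemIncl} applies with $\rho=L'_q/L'_0$.

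By \eqref{blocksum}, the standardized binomial law with parameters $(L_q,1/M)$ equals, up to the sign $\pm$, the standardized binomial law with parameters $(\rho,1/M)$. Counting values gives $\rho=L_q$. Both laws have positive third moment, so the sign is $+$. Thus $\langle J'_q\varphi_q,J'_s\varphi_s\rangle$ and $\langle J_q\varphi_q,J_s\varphi_s\rangle$ are both positive, and \eqref{gram} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thMain}}

\emph{Parts a) and b).} Take a solution $c$ from Lemma \ref{lemTiles}a) or b). The labels $e_i=c(\eps_i,\eps_{i+1})$ form a source. Append finitely many fair bits to every letter. They supply the tag of the letter and the random shares of the label on the edge that starts at it. When the letter begins a block of length $3$, they also supply all other random choices for that half. Each choice is uniform on a set whose size is a power of $2$, so fair bits suffice.

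Now each basic function is one function of the letters of its block, the same for all blocks. These functions and all their mergings of cells form a battery with block lengths $1,2,3,6$. The inner products of the vectors \eqref{defJ} depend only on joint laws of two values. By Lemma \ref{lemHide} the battery attains $\Lambda(\W)$. In case a) the enlarged letter can be produced from one uniform variable on $[0,1]$. In case b) it is a string of $d$ fair bits for some $d$.

\emph{Part c).} Apply Lemma \ref{lemRigid}, and treat $L'_0$ consecutive elements of the sample as one letter. We get functions $f'_q$ of lengths $1,2,3,6$ on the alphabet $\X^{L'_0}$, with laws $p_q$. By Lemma \ref{lemTiles}c), it is enough to construct a solution on this alphabet. We keep the names of the basic functions for the $f'_q$, and call the value of $f^1$ the \emph{true} tag of a letter.

\emph{Step 1: consistency.} Suppose that $L_q\mid L_s$ and that in the reference model, on each block of length $L_s$, the value $\psi(f_s)$ is the sum of $\varphi(f_q)$ over the sub-blocks. Then $J_s\psi=\sqrt{L_s/L_q}\,J_q\varphi$. By \eqref{gram}, the same equality holds in the battery. Different blocks of length $L_s$ are independent, and the expectations are the same as in the reference model. So the identity on a block holds a.s.\ in the battery too. Taking indicators for $\varphi$, we obtain the following.

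(i) Functions of the same length agree on all data that both of them report.

(ii) The tags reported for a block are a permutation of its true tags.

(iii) The two halves reported by $f^6_j$ (three tags and the $j$-th share of a record) are, in some order, those reported on the two blocks of length $3$. The edges number $1,3,5$ reported by $f^6_j$ (two tags and the $j$-th share of a label) are, in some order, the values of $f^2_j$ on the three blocks of length $2$.

\emph{Step 2: records are valid.} By (i), a triple of letters $y=(y_1,y_2,y_3)$ has well-defined reported tags, shares $\xi^j(y)$ and check bits $z_{SS'}(y)$. Every element of the support of $f^3_S$ satisfies its equation \eqref{flow}. When we add these equations, each check bit cancels. By \eqref{poly}, the word
$$\sum_j\xi^j(y)=\big(e_1(y),e_2(y),\delta_1(y),\ldots,\delta_r(y)\big)$$
is a.s.\ valid.

\emph{Step 3: the conditions \eqref{lin} hold.} Write a block of length $6$ as a pair $(y,y')$ of independent triples. Let $\alpha(y)$ be the first tag reported for $y$; it is uniform on $\mathbb Z_M$. If $\alpha(y)\ne\alpha(y')$, the order of the halves in (iii) is determined by the six reported tags. By (i), these tags are the same for all $f^6_j$ and for $f^6_*$.

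Hence the event that $f^6_*$ selects a bit with index $l$, and reports shares with sum $1$, is the disjoint union
$$\{\alpha(y')-\alpha(y)=l,\ \delta_l(y)=1\}\cup\{\alpha(y)-\alpha(y')=l,\ \delta_l(y')=1\}.$$
Its probability is $\frac2M\PP(\delta_l(y)=1)$. In the reference model it is $\frac1M$, so every $\delta_l(y)$ is fair. By validity, the expected number of ones in the $\nu$-th string is $N+\E\psi_\nu(e_1(y),e_2(y))$. It also equals $N$. Thus $(e_1(y),e_2(y))$ satisfies \eqref{lin}.

\emph{Step 4: both labels come from one function of two letters.} Write $u^j=f^2_j$. Let $v^j_1(y)$ and $v^j_2(y)$ be the first and second edges reported for $y$, each consisting of two tags and the $j$-th share of a label.

Suppose that $y$ and $y'$ have disjoint sets of true tags. By (ii), one of the three edges in (iii) has both tags from $y$, one has both tags from $y'$, and one is mixed. So, according to the order of the halves, one of the following holds for all $j$:
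\begin{align*}
(+)\qquad&u^j(y_1,y_2)=v^j_1(y),\qquad u^j(y'_2,y'_3)=v^j_2(y');\\
(-)\qquad&u^j(y_1,y_2)=v^j_2(y),\qquad u^j(y'_2,y'_3)=v^j_1(y').
\end{align*}

Call a triple \emph{generic} if its true tags are distinct. For generic $y$ we have $v^j_1(y)\ne v^j_2(y)$, so the case is determined by $y$ alone. Likewise it is determined by $y'$ alone if $y'$ is generic. Fix two disjoint triples of distinct tags. Conditionally on these tags, $y$ and $y'$ are independent, so the case is a.s.\ constant. This constant is determined by either triple of tags. Since $M\ge9$, any two triples of tags are disjoint from a common triple of distinct tags. So the constant is the same for all choices.

Now pair an arbitrary triple with a generic one having disjoint tags, first on its right and then on its left. In case $(+)$ we obtain, for almost all $y$ and all $j$,
$$v^j_1(y)=u^j(y_1,y_2),\qquad v^j_2(y)=u^j(y_2,y_3).$$
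In case $(-)$ the same holds with $v_1^j$ and $v_2^j$ interchanged.

Let $c(y_1,y_2)$ be the sum over $j$ of the shares in $u^j(y_1,y_2)$. In case $(+)$ we have $e_1(y)=c(y_1,y_2)$ and $e_2(y)=c(y_2,y_3)$, so $c$ is a solution by Steps 2 and 3. In case $(-)$ put $\tilde c(x,x')=c(x',x)$. Then $e_1(y)=\tilde c(y_3,y_2)$ and $e_2(y)=\tilde c(y_2,y_1)$, so $\tilde c$ is a solution. Theorem \ref{thMain} is proved.

\subsection{Proofs of Corollaries \ref{corNew}--\ref{corSize}}

For Corollary \ref{corNew}, take a tile set that tiles the plane and is not periodic, and apply parts a) and c) of Theorem \ref{thMain}. The cells of the resulting battery can be approximated in measure by unions of dyadic cubes. The Gram matrices then converge and the dimensions eventually stay fixed, so the limit laws converge. Each approximating battery uses finitely many binary digits of every letter, and hence is a battery for fair bits.

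Corollary \ref{corUndec} follows from (F1) and (F2). Indeed, for $\Lambda(\W)$ the answers to a) and b) are positive exactly when $\W$ tiles the plane. The answers to c) and d) are positive exactly when $\W$ is periodic.

Suppose that Corollary \ref{corSize} fails for some $F$, and put $B=F(\Lambda(\W))$. By Theorem \ref{thMain}, every periodic $\W$ has $\per(\W)\le B^B$. A rectangle of height $H$ with matching opposite sides can be cut down to width at most $\beta^H$, because there are at most $\beta^H$ vertical colour words. Periodicity could then be decided by a finite search, contrary to (F2).

\subsection{Proof of Theorem \ref{thChain}}

Let $\ell_1\mid\ell_2\mid\ldots\mid\ell_k=L$ be the distinct block lengths. For a block of length $\ell_j$, let $U_j$ list the values of all functions of smaller length on all their sub-blocks. Let $W_j$ list the values of the functions of length $\ell_j$. The list $U_1$ is empty, and $U_{j+1}$ consists of independent copies of $(U_j,W_j)$. The pair $(U_j,W_j)$ takes at most $\varkappa^{\ell_j}$ values.

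For each value $u$ of $U_j$, divide $[0,1]$ into intervals whose lengths are the conditional probabilities of the values of $W_j$. One uniform point of $[0,1]$ then defines a random map $\Xi_j$ such that $\Xi_j(u)$ has the law of $W_j$ given $U_j=u$. The common refinement of these divisions has at most $\varkappa^{\ell_j}$ intervals, so $\Xi_j$ takes at most $\varkappa^{\ell_j}$ values.

Let a new letter be a tuple $(\Xi_1,\ldots,\Xi_k)$ of independent maps. There are at most $\varkappa^{\ell_1+\ldots+\ell_k}\le\varkappa^{2L}$ letters. Define new functions recursively by $W_j=\Xi_j(U_j)$, with $\Xi_j$ taken from the first letter of the block. The new $U_j$ involves only maps with indices less than $j$, so it is independent of $\Xi_j$. By induction, $(U_k,W_k)$ has the same law as before. This law determines the inner products of the vectors \eqref{defJ} with $h=L$, and hence the limit law.

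It remains to prove decidability. On $\varkappa^{2L}$ letters there are finitely many choices of the functions $f_q$. The law \eqref{limit} has Laplace transform $\det(I+2\sum_qs_q\Pi_q)^{-1/2}$. In each $V_q$ take the basis formed by $\sqrt{h/L_q}\,J_qI_{\{a\}}$ for all cells $a$ but one. Let $G$ be the joint Gram matrix of these bases, and let $D$ be block diagonal with blocks $s_qG_{qq}^{-1}$. The determinant equals $\det(I+2DG)$. It is a polynomial in $s_1,\ldots,s_Q$ whose coefficients are rational functions of the letter probabilities.

So, for each choice of the $f_q$, attaining a given rational law with positive cell probabilities is a finite system of polynomial equations and inequalities with rational coefficients. Its solvability is decidable by Tarski's theorem \cite{Tarski}. Theorem \ref{thChain} is proved.

\end{document}
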